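\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\title{Coupling laws for Gaussian mixtures:\\ universality of sublinear families of estimators}
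\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x_1,\dots,x_n$ be independent samples in dimension $p=O(n)$, drawn from a mixture whose components are Lipschitz images of Gaussian vectors. Known universality theorems compare a fixed number of estimators trained on such data with those trained on the moment-matched Gaussian mixture, one scalar statistic at a time. We prove a coupling theorem. Given $M$ linear estimators produced by any procedure, the two data sets can be built on one probability space so that the estimators make nearly the same predictions on both, sample by sample. This holds for every $M=o(n)$, provided that a one-dimensional Lyapunov ratio is $o(M^{-1/2})$. It follows that non-convex training errors and free energies are universal with $o(n)$ outputs. It also follows that the entire joint law of $o(n)$ minimizers and Gibbs samples of strongly convex risks is universal in Wasserstein distance. Neither the range $o(n)$ nor the rate $M^{-1/2}$ can be improved. With no central limit assumption at all, we show that the worst-case failure of universality over a convex, spectrally bounded parameter set equals, up to a vanishing error, the failure already present at a fixed parameter.
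\end{abstract}

\section{Introduction}

Much of the exact asymptotic theory of classification is written for Gaussian mixtures, see e.g.\ \cite{loureiro}. Its relevance to other data rests on universality: a generalized linear model should not distinguish a mixture distribution from the Gaussian mixture with the same class means and covariances. Dandi, Stephan, Krzakala, Loureiro and Zdeborov\'a \cite{dandi} proved this under a conditional one-dimensional central limit theorem (CLT). They also posed the question for a \emph{family} $(\Theta^{(1)},\dots,\Theta^{(M)})$ of minimizers and Gibbs samples that share a training set, which is the relevant object for ensembling and uncertainty quantification.

Their theorem on families \cite[Theorem 4]{dandi} has three restrictions. It compares the expectation of one statistic at a time. It requires a free energy, perturbed by that statistic, to have a differentiable limit. And it keeps the number of estimators and of outputs fixed as the dimension grows. Two questions remain. Does the family itself, as a random point of a high-dimensional space, have a universal law? And how large can the family be before it detects that the data are not Gaussian?

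We answer both for data produced by Lipschitz generators, the motivating example of \cite{dandi}. The answers come from a statement that involves no loss function: an estimator can be moved from one data set to the other together with its training predictions.

The \textbf{main contributions} are the following.
\begin{itemize}[wide=1pt,itemsep=1pt,topsep=2pt]
\item We couple the data with the Gaussian mixture so that an \emph{arbitrary} estimator with $o(n)$ outputs keeps its training predictions, under a one-dimensional Lyapunov condition. The coupling does not increase the mutual information between estimator and data (Theorem~\ref{thm:transfer}).
\item Without any CLT, we determine the largest possible gap between the two training errors over all Lipschitz losses and all regularizers. It is the Wasserstein distance to the Gaussian of the worst \emph{fixed} projection, up to a vanishing error (Theorem~\ref{thm:gap}).
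\item For $o(n)$ non-convex objectives, the original minimizers and samples are jointly near-minimizers and near-samples for the Gaussian data. Under strong convexity, the two families can be coupled in Euclidean norm (Theorem~\ref{thm:joint}). No limit is assumed to exist. For smooth strongly convex objectives the Lyapunov condition is needed only for the means of the estimators, whatever the generator (Theorem~\ref{thm:convex}).
\item These conclusions fail for a family of size proportional to $n$, however small the proportion (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Related work ---}
Universality of empirical risk minimization with dependent features was developed in \cite{goldt,hulu,ms}. The closest results to ours are those of Montanari and Saeed \cite{ms} and their extension to mixtures \cite{dandi}. They allow non-convex losses and general sub-Gaussian data satisfying a CLT, and they keep the number of outputs fixed. Lipschitz generators were introduced in this context, for Gram matrices, in \cite{seddik}. More recent work describes what happens when the CLT fails. For a single convex estimator, a deterministic non-Gaussian component has to be retained \cite{mai,wen,yaakoubi,zhang}. In particular, \cite{zhang} obtains the mean, prediction variance and test-score law under a Poincar\'e inequality, and \cite{louart} proves a CLT for projections of the minimizer. A splitting into spiked and non-spiked parts appears in \cite{koehler}. We know of no earlier coupling theorem for arbitrary estimators, and of no earlier result locating the largest universal family.

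Several ingredients are borrowed. The soft-minimum interpolation follows \cite{ms}. The Stein kernel and its control by Hessians come from \cite{chatterjee,np}. Decomposing a random vector by observing it in Gaussian noise is the localization of \cite{eldan,eam}. We use it in the manner of the dual Sudakov inequality \cite{ptj}, with an energy increment as in \cite{fk}. The information bound uses the Poisson representation of \cite{li}.

\section{Setting and motivation}

Fix the classes $c_1,\dots,c_n$ of the training samples; if they are random, we condition on them. The number of classes is arbitrary. Each class has a generator $\R^d\to\R^p$, and we write $\Psi_i$ for that of class $c_i$. The data and their Gaussian equivalent are
\[
x_i=\Psi_i(z_i),\quad z_i\sim\cN(0,I_d),\qquad\qquad g_i\sim\cN(\mu_i,\Sigma_i),
\]
independently over $i$, where $\mu_i$ and $\Sigma_i$ are the mean and covariance of $x_i$. They form the rows of $X,G\in\R^{n\times p}$.

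For $m=1,\dots,M$, consider a compact set $\cS_m\subset\R^{p\times k}$ and a risk
\[
\hR_m(\Theta;X)=\frac1n\sum_{i=1}^n\ell_{m,i}(\Theta^\top x_i)+r_m(\Theta).
\]
The dependence of the loss on $i$ encodes class labels and label noise. A linear teacher is encoded by columns of $\Theta$ that $\cS_m$ holds fixed. There are two tasks.
\begin{enumerate}[wide=1pt,itemsep=1pt,topsep=2pt]
\item \emph{Minimization.} For $m\le M_1$, $\Theta^{(m)}(X)$ is any measurable choice of minimizer over $\cS_m$, and $f_m(X)$ is the minimum.
\item \emph{Sampling.} For $m>M_1$, the $\Theta^{(m)}(X)$ are drawn, independently given $X$, from the measures proportional to $e^{-\beta n\hR_m(\Theta;X)}\pi_m(d\Theta)$. Here $\beta>0$ and $\pi_m$ is a probability measure on $\cS_m$. We set $f_m(X)=-(\beta n)^{-1}\log\int e^{-\beta n\hR_m}\,d\pi_m$.
\end{enumerate}

\paragraph{Applications of interest ---}
Ensembles, collections of posterior samples and one-versus-rest classifiers with many classes all give families with $M$ large. A committee machine that averages $k$ neurons gives one non-convex problem with $k$ large. Statistics built from boundedly many members at a time, such as average overlaps, can be studied with fixed $M$. The joint law cannot: in Proposition~\ref{prop:sharp}, every subfamily of size $o(n)$ is universal and the whole family is not.

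\paragraph{Universality ---}
An \emph{estimator} is any random matrix $\Theta$ with $p$ rows that is defined jointly with $X$. It need not be a minimizer, stable or computable. A \emph{transfer} of $\Theta$ to $G$ is a joint law of $(X,\Theta,G)$ in which $(X,\Theta)$ and $G$ have their prescribed laws. Its \emph{cost} is
\[
\E\|(X-G)\Theta\|_\av,\qquad\text{where }\ \|A\|_\av=\frac1n\sum_{i=1}^n\|a_i\|_2\ \text{ for a matrix $A$ with rows }a_i.
\]
Transfers from $G$ to $X$ are defined in the same way. For a deterministic matrix $V$, the optimal cost is
\[
\Delta(V)=\frac1n\sum_{i=1}^nW_1\big(\Law(V^\top x_i),\Law(V^\top g_i)\big),
\]
which is the error in the class-conditional CLT at $V$. The difficulty is that a trained $\Theta$ is strongly correlated with the samples on which it is evaluated.

\section{Main results}

\begin{assump}[Generators]\label{a:gen}
Every $\Psi_i$ is $1$-Lipschitz, and $p\le\kappa n$.
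\end{assump}
\begin{assump}[Loss and regularization]\label{a:loss}
Every $\ell_{m,i}$ is $1$-Lipschitz, every $r_m$ is continuous, and every $\cS_m$ lies in the Frobenius unit ball.
\end{assump}

Assumption~\ref{a:gen} is in force throughout. The letter $C$ denotes constants that depend only on $\kappa$. In particular they do not depend on the latent dimension or on the number of classes.

\subsection{Transfer of arbitrary estimators}

Let $P_sf(z)=\E f(e^{-s}z+\sqrt{1-e^{-2s}}\,z')$, with $z'$ standard Gaussian. For a deterministic matrix $V$ with columns $v_a$, define the \emph{Lyapunov ratio at resolution $s>0$} by
\begin{equation}\label{eq:lyap}
\Lambda_s(V)=\frac1n\sum_{i=1}^n\E_z\Big\|\sum_a\big(\nabla^2[v_a^\top P_s\Psi_i](z)\big)^2\Big\|_F\ \le\ \sum_a\Lambda_s(v_a).
\end{equation}
By the inequality, it can be checked one direction at a time. For smooth coordinatewise generators, $\Lambda_s(\theta)$ is bounded by the classical Lyapunov ratio $(\sum_j\theta_j^4)^{1/2}$, which has order $p^{-1/2}$ for a delocalized unit vector; see Proposition~\ref{prop:check}. For an estimator with $k\le n$ columns, put
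\[
\eps(\Theta)=\inf_{0<s\le1}\Big\{\sqrt s+\big(\sqrt k\;\E\Lambda_s(\Theta)\big)^{1/4}\Big\}+\Big(\log\frac{en}{k}\Big)^{-1/3}.
\]

\begin{theorem}[Transfer of estimators]\label{thm:transfer}
Every estimator $\Theta$ with $k\le n$ columns and $\|\Theta\|_F\le1$ has a transfer to $G$ with
\[
\E\|(X-G)\Theta\|_\av\le C\,\eps(\Theta).
\]
Given a measurable function $\xi$ of $\Theta$, the transfer can be chosen so that also $I(\xi;G)\le I(\xi;X)$, where $I$ is mutual information. The same holds for transfers from $G$ to $X$, with the same $\Lambda_s$.
\end{theorem}

For $M$ vectors in the unit ball, take $\Theta=M^{-1/2}(\theta_1,\dots,\theta_M)$. The cost vanishes when $M=o(n)$ and the average of $\E\Lambda_s(\theta_m)$ is $o(M^{-1/2})$ for each fixed $s$. The proofs of all results are in Appendix~\ref{app}.

\paragraph{Proof sketch and remarks ---}
Suppose first that the singular values of $\Theta$ are comparable.
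\begin{enumerate}[wide=1pt,itemsep=1pt,topsep=2pt]
\item We reveal a few very noisy copies of $\Theta$ and split it into a posterior mean $V$ and a residual $W$. Only $o(nk)$ nats are revealed, so the data can be made independent of $V$ at negligible cost. In any seminorm chosen in advance, $W$ is at most twice as large as the noise on average.
\item We choose a seminorm that measures how non-Gaussian a direction can look after the law of a sample is tilted by somewhat more than $k$ nats. When $k=o(n)$, the noise is small in this seminorm for every Lipschitz generator.
\item An interpolation then replaces $XW$ by $GW$, uniformly over all regularizers. One sample can change a Gibbs weight by a factor exponential in $k$, so the polynomial expansion of \cite{ms} is not available. We bound instead the information that two replicas carry about each sample. Kantorovich duality turns uniformity over regularizers into a coupling.
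\end{enumerate}
The singular values of a general family occupy many scales. These are transferred one block at a time, starting from the largest.

\subsection{The universality gap}

No CLT was used for the residual. Training therefore creates no new source of non-universality, as the next theorem makes precise. For a compact set $\cS\subset\R^{p\times k}$, let
\[
\mathrm{Gap}(\cS)=\sup_{(\ell_i),\,r}\Big|\E\min_{\cS}\hR(\,\cdot\,;X)-\E\min_{\cS}\hR(\,\cdot\,;G)\Big|,\qquad \Delta(\cS)=\sup_{V\in\cS}\Delta(V).
\]
The first supremum runs over all $1$-Lipschitz losses and all continuous regularizers.

\begin{theorem}[Universality gap]\label{thm:gap}
Let $k\le n$, and let $\cS$ be a compact convex set of $p\times k$ matrices of operator norm at most $k^{-1/2}$. Then
\[
\Delta(\cS)\le\mathrm{Gap}(\cS)\le\Delta(\cS)+C(k/n)^{1/28}.
\]
Every estimator with values in $\cS$ has a transfer, in either direction, whose cost is at most the right-hand side. It can be chosen to satisfy the information bound of Theorem~\ref{thm:transfer}.
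\end{theorem}

For fixed $k$ the norm bound is only a normalization. If there are finitely many classes and the columns lie in a bounded symmetric convex set on which the one-dimensional CLT of \cite[Assumption 4]{dandi} holds, then $\Delta(\cS)\to0$ by the Cram\'er--Wold device. So for fixed $k$, transfers of vanishing cost exist under that qualitative hypothesis alone.

\subsection{Strong convergence for joint minimization and sampling}

Let $\Theta(X)=M^{-1/2}(\Theta^{(1)}(X),\dots,\Theta^{(M)}(X))$, an estimator with $kM$ columns. Write $\xi(X)=(\Theta^{(m)}(X))_{m>M_1}$ for the sampled part and $P^X$ for its conditional law given $X$. The next assumption is used only where indicated.

\begin{assump}[Strong convexity]\label{a:cvx}
Each $\cS_m$ is convex, $\pi_m$ is uniform on $\cS_m$, and $\hR_m(\,\cdot\,;D)$ is $\lambda$-strongly convex on $\cS_m$ for every data matrix $D$.
\end{assump}

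\begin{theorem}[Joint universality]\label{thm:joint}
Suppose that Assumption~\ref{a:loss} holds and $kM\le n$. Let $\eps$ be the larger of $\eps(\Theta(X))$ and $\eps(\Theta(G))$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\big|\frac1M\sum_m\big(\E f_m(X)-\E f_m(G)\big)\big|\le C\eps$.
\item There is a transfer of $\Theta(X)$ to $G$ under which
\[
\frac1M\sum_{m\le M_1}\E\big[\hR_m(\Theta^{(m)}(X);G)-f_m(G)\big]+\frac{\E\,\KL\big(\Law(\xi(X)\mid G)\,\|\,P^G\big)}{\beta nM}\le C\eps .
\]
\item Under Assumption~\ref{a:cvx}, the two families have a coupling with
\[
\frac1M\sum_{m=1}^M\E\|\Theta^{(m)}(X)-\Theta^{(m)}(G)\|_F^2\le\frac{C\eps}{\lambda}.
\]
\end{enumerate}
\end{theorem}

With $M=1$, part (i) gives universality of non-convex training errors and free energies with $k=o(n)$ outputs. The constant is independent of the regularizer, the prior and the temperature. Part (ii) requires neither convexity nor uniqueness of minimizers. Part (iii) controls all Lipschitz statistics of the family at once, with no differentiability assumption.

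\subsection{The Lyapunov condition for generative networks}

\begin{proposition}\label{prop:check}
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Let $\Psi_i(z)=\sigma(F_iz+b_i)$, with $\sigma$ applied entrywise, $|\sigma'|,|\sigma''|\le1$, and arbitrary weights with $\|F_i\|_{\mathrm{op}}\le1$. Then $\Lambda_s(\theta)\le\|\theta\|_4^2$ for all $s$.
\item Let the generators be arbitrary. Let $\Theta\in\R^{p\times k}$ be a bounded, locally Lipschitz function of a standard Gaussian vector, and let $L$ be the operator norm of its Jacobian. Then $\E\Lambda_s(\Theta-\E\Theta)\le Ck\sqrt p\;\E[L^2]/s$.
\end{enumerate}
\end{proposition}

Part (i) covers random or pretrained features of a latent Gaussian mixture. On the constraint set $\{\|\theta\|_2\le1,\ \|\theta\|_\infty\le Cp^{-a}\}$ used in \cite{dandi}, it allows $M=o(\min(n,p^{2a}))$ estimators. Part (ii) shows that the fluctuations of a stable estimator satisfy the condition automatically.

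\begin{theorem}[Only the means matter]\label{thm:convex}
Suppose that Assumptions~\ref{a:loss} and \ref{a:cvx} hold with $k,\lambda,\beta$ fixed, that every $\nabla\ell_{m,i}$ is $1$-Lipschitz, and that $\|\mu_i\|_2\le1$. Let $n\to\infty$ and $M=o(n)$. Assume that, for every fixed $s>0$ and for $D\in\{X,G\}$,
\begin{equation}\label{eq:means}
\frac1M\sum_{m=1}^M\Lambda_s\big(\E\,\Theta^{(m)}(D)\big)=o(M^{-1/2}).
\end{equation}
Then the two families can be coupled so that $\frac1M\sum_m\E\|\Theta^{(m)}(X)-\Theta^{(m)}(G)\|_F^2\to0$.
\end{theorem}

\subsection{Optimality}

\begin{proposition}\label{prop:sharp}
Let $p=d=n$, and let every generator apply $t\mapsto\cos t-e^{-1/2}$ to each coordinate. There are absolute constants $c,M_0>0$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Let $M\ge M_0$ be a power of two dividing $n$. There are $M$ minimization problems with $k=1$ that satisfy every hypothesis of Theorem~\ref{thm:convex} other than $M=o(n)$, and for which every coupling has
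\[
\frac1M\sum_{m=1}^M\E\|\Theta^{(m)}(X)-\Theta^{(m)}(G)\|_2^2\ge c\,\frac Mn.
\]
\item Let $k\le n$ be a power of two. There are unit vectors $\theta_1,\dots,\theta_k$ with $\|\theta_a\|_\infty=k^{-1/2}$ and $\Lambda_s(\theta_a)\le k^{-1/2}$ such that every transfer of $k^{-1/2}(\theta_1,\dots,\theta_k)$ costs at least $c$.
\end{enumerate}
\end{proposition}

By (i), $M=o(n)$ is the exact range of Theorem~\ref{thm:convex}. By (ii), the condition $\sqrt k\,\E\Lambda_s(\Theta)\to0$ in Theorem~\ref{thm:transfer} cannot be relaxed to boundedness. In particular, a one-dimensional CLT without a rate does not suffice for a growing family.

\section{Conclusion}

For data from Lipschitz generators, Gaussian mixture universality is a coupling property of estimators. It extends to families of any sublinear size, and in general no further. The bounds are not claimed to have optimal rates, and the couplings are not constructed efficiently. The generator assumption is also stronger than the sub-Gaussian assumption of \cite{dandi,ms}. It would be interesting to know whether concentration of measure alone is enough.

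\begin{thebibliography}{99}\small
\bibitem{caffarelli} L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{dandi} Y.~Dandi, L.~Stephan, F.~Krzakala, B.~Loureiro, L.~Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933, 2023.
\bibitem{eam} A.~El Alaoui, A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{fk} A.~Frieze, R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
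\bibitem{goldt} S.~Goldt, B.~Loureiro, G.~Reeves, F.~Krzakala, M.~M\'ezard, L.~Zdeborov\'a. The Gaussian equivalence of generative models for learning with shallow neural networks. arXiv:2006.14709, 2020.
\bibitem{hulu} H.~Hu, Y.~M.~Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{koehler} F.~Koehler, Y.~Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.
\bibitem{ll} J.-M.~Lasry, P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.
\bibitem{li} C.~T.~Li, A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{louart} C.~Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.
\bibitem{loureiro} B.~Loureiro, G.~Sicuro, C.~Gerbelot, A.~Pacco, F.~Krzakala, L.~Zdeborov\'a. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791, 2021.
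\bibitem{mai} X.~Mai, Z.~Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. \emph{ICLR}, 2025.
\bibitem{ms} A.~Montanari, B.~Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022; arXiv:2202.08832, revised 2026.
\bibitem{np} I.~Nourdin, G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{ptj} A.~Pajor, N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{seddik} M.~E.~A.~Seddik, C.~Louart, M.~Tamaazousti, R.~Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. \emph{ICML}, 2020.
\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
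\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wen} G.~G.~Wen, H.~Hu, Y.~M.~Lu, Z.~Fan, T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.
\bibitem{yaakoubi} C.~Yaakoubi, C.~Louart, M.~Tiomoko, Z.~Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
\bibitem{zhang} T.~Zhang, C.~Louart, M.~Tiomoko, Z.~Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\tr A^\top B$. Note that $\|A\|_\av\le\|A\|_F/\sqrt n$. We abbreviate $\KL(q\,\|\,\cN(0,I))$ to $\KL(q)$.

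A \emph{data set} is a matrix $X$ with independent rows $\Psi_i(z_i)$ as in Assumption~\ref{a:gen}. Its latent array is $Z=(z_i)$, and $X^s$ is the data set with rows $P_s\Psi_i(z_i)$. The map $Z\mapsto X$ is $1$-Lipschitz in Frobenius norm. The Gaussian Poincar\'e inequality gives $\Sigma_i\preceq I$, so $G$ is a data set too. Two data sets $X,X'$ are \emph{matched} if corresponding rows have the same mean and covariance. Transfers and $\Delta$ are defined for any matched pair. Means cancel in $X-X'$, so all rows are taken to be centered until the end of Section~\ref{sec:info}.

Joint laws with a common marginal are combined by the gluing lemma. This also lets us attach a latent array to any data set. Couplings made conditionally on a random variable can be chosen measurably, since optimal couplings can \cite[Corollary 5.22]{villani}.

\subsection{State of the art}

We use the following classical facts.
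\begin{enumerate}[label=(T\arabic*),itemsep=2pt]
\item\label{T2} \emph{Transport inequality} \cite{talagrand,villani}. If $\nu\propto e^{-U}$ on a convex set and $U$ is $a$-strongly convex, then $W_2^2(q,\nu)\le2\KL(q\|\nu)/a$. Moreover, $\nu$ is an $a^{-1/2}$-Lipschitz image of a standard Gaussian \cite{caffarelli}.
\item\label{DV} \emph{Donsker--Varadhan formula.} $\KL(q\|\nu)=\sup_\varphi\{\E_q\varphi-\log\E_\nu e^\varphi\}$, and bounded $\varphi$ suffice.
\item\label{KD} \emph{Kantorovich duality} \cite[Theorem 5.10]{villani}. Let $l$ take values in a finite set $\cL$, and let $c\ge0$ be continuous and integrable. The minimum of $\E c(X,l)$ over couplings of $X$ and $l$ is
\[
\sup_{r:\cL\to\R}\Big\{\E\min_{l'\in\cL}\big[c(X,l')+r(l')\big]-\E r(l)\Big\}.
\]
\item\label{MP} \emph{Maurey--Pisier inequality} \cite{pisier}. Let $f$ be vector-valued, integrable and locally Lipschitz, let $\Phi\ge0$ be convex, and let $0<s\le\infty$, with $P_\infty f=\E f$. Put $\phi=\arccos e^{-s}\le\min(\sqrt{2s},\pi/2)$. For independent standard Gaussians $z,z'$,
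\[
\E\,\Phi\big(f(z)-P_sf(z)\big)\le\E\,\Phi\big(\phi\,\nabla f(z)z'\big).
\]
The usual proof covers finite $s$: differentiate $f(z\cos t+z'\sin t)$ on $[0,\phi]$ and apply Jensen's inequality.
\item\label{LL} \emph{Lasry--Lions regularization} \cite{ll}, followed by mollification. For every bounded $1$-Lipschitz $f$ on $\R^k$ and $a>0$, there is a smooth $\tilde f$ with $|f-\tilde f|\le a$ and $\|\nabla^2\tilde f\|\le C/a$, where $C$ is absolute.
\item\label{PR} \emph{Poisson representation} \cite{li}. Let $\xi_j$ be i.i.d.\ with law $\nu$, and let $\varrho_j$ be the arrival times of an independent unit Poisson process. If $0<\int e^\varphi d\nu<\infty$, then $\varphi(\xi_j)-\log\varrho_j$ has a unique maximizing index $J$, and $\xi_J$ has law proportional to $e^\varphi\nu$. The variable $\min_j\varrho_je^{-\varphi(\xi_j)}$ is exponential with rate $\int e^\varphi d\nu$. The maximum therefore has mean $\log\int e^\varphi d\nu+\gamma$, where $\gamma$ is Euler's constant.
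\end{enumerate}

By \ref{MP} with exponential $\Phi$, the rows of $X$ and of $X-X^s$ are sub-Gaussian with parameters $\pi/2$ and $\sqrt{2s}$. The standard net bound on operator norms then gives a constant $C_0=C_0(\kappa)$ such that, for every event $\cE$,
\begin{equation}\label{eq:op}
\begin{gathered}
\E\|X\|^2\le Cn,\qquad\E\|X-X^s\|^2\le Csn,\\
\Pb(\|X\|>C_0\sqrt n)\le e^{-n},\qquad\E\big[\|X\|1_{\cE}\big]\le C\sqrt n\,\big(\Pb(\cE)+e^{-n}\big).
\end{gathered}
\end{equation}

\subsection{Two lemmas on a single generator}

Let $\Psi$ be centered and $1$-Lipschitz, with covariance $\Sigma$ and coordinates $\Psi^a$. Let $J_t=\nabla P_t\Psi\in\R^{p\times d}$, and let $x^s=P_s\Psi(z)$ have covariance $\Sigma^s$. For fixed $s>0$, define
\[
\tau(z)=\int_0^\infty J_{s+t}(z)J_s(z)^\top dt.
\]

\begin{lemma}\label{lem:stein}
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\E\langle x^s,\varphi(x^s)\rangle=\E\langle\tau(z),\nabla\varphi(x^s)\rangle$ for every $C^1$ map $\varphi:\R^p\to\R^p$ with bounded derivative. Moreover $\E\tau=\Sigma^s$, $\|\tau\|\le1$ and $0\preceq\Sigma-\Sigma^s\preceq2sI$.
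\item $\|\partial_yJ_t\|_F\le e^{-t}\|y\|/\sqrt{2t}$ for $y\in\R^d$, and $\|\nabla^2P_t\Psi^a\|_F\le1/\sqrt{2t}$.
\item $\|\E_q\tau-\Sigma^s\|_F^2\le4\KL(q)/s$ for every law $q$ on $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity is the Gaussian covariance formula $\mathrm{Cov}(f,f')=\int_0^\infty\E\langle\nabla P_tf,\nabla f'\rangle dt$ together with the chain rule. Linear $\varphi$ gives $\E\tau=\Sigma^s$, and $\|J_t\|\le e^{-t}$ gives $\|\tau\|\le1$. The Hermite expansion gives $0\le\mathrm{Var}f-\mathrm{Var}P_sf\le2s\,\E\|\nabla f\|^2$, which we apply to $f=v^\top\Psi$.

(b) Put $z_t=e^{-t}z+\sqrt{1-e^{-2t}}z'$. By symmetry of second derivatives and integration by parts,
\[
\partial_yJ_t=\nabla(J_ty)=\frac{e^{-t}}{\sqrt{e^{2t}-1}}\;\E_{z'}\big[(J_0(z_t)y)\,z'^\top\big].
\]
Bessel's inequality bounds the Frobenius norm of the expectation by $\|y\|$. The second bound follows in the same way, with $\nabla\Psi^a$ in place of $J_0y$.

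(c) By (b), $\tau$ is $\sqrt{2/s}$-Lipschitz for the Frobenius norm. Apply \ref{T2}.
\end{proof}

For the rest of this subsection and the next, fix $k\le n$ and set
\begin{equation}\label{eq:param}
h=(k/n)^{1/28},\qquad s=h^3,\qquad K=kh^{-4}=nh^{24}.
\end{equation}
Define a seminorm on $\R^{p\times k}$ by
\[
N(W)=\sup\big\{\|W^\top(\E_q\tau-\Sigma^s)\|:\ \KL(q)\le K\big\}.
\]
Separating the cases $\KL(q)\le K$ and $\KL(q)>K$ shows that, for every $q$,
\begin{equation}\label{eq:tilt}
\|W^\top(\E_q\tau-\Sigma)\|\le N(W)+2\|W\|\big(s+\KL(q)/K\big).
\end{equation}

\begin{lemma}\label{lem:width}
If $\Gamma\in\R^{p\times k}$ has independent standard Gaussian entries, then $\E N(\Gamma)\le Ch^6\sqrt n$.
\end{lemma}

\begin{proof}
Write $B_q=\E_q\tau-\Sigma^s$ and $D(z,z')=(\tau(z)-\Sigma^s)(\tau(z')-\Sigma^s)^\top$. Then $\|D\|\le4$ and $B_qB_q^\top=\E_{q\otimes q}D$. Let $\mathcal U$ be a $1/4$-net of the unit sphere of $\R^k$ with at most $9^k$ points, and put $Q_u=(\Gamma u)^\top D\,\Gamma u-\tr D$. We have
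\[
\|\Gamma^\top B_q\|^2\le2\max_{u\in\mathcal U}\|B_q^\top\Gamma u\|^2=2\|B_q\|_F^2+2\max_{u\in\mathcal U}\E_{q\otimes q}Q_u.
\]
By Lemma~\ref{lem:stein}(c) and \ref{DV}, for every $a>0$,
\[
\tfrac12N(\Gamma)^2\le\frac{4K}s+\frac1a\Big(2K+\log\sum_{u\in\mathcal U}\E_{z,z'}e^{aQ_u}\Big),
\]
where $z,z'$ are now independent standard Gaussians. A scalar standard Gaussian $g$ satisfies $\E e^{t(g^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. Diagonalizing the symmetric part of $D$ therefore gives $\E_\Gamma e^{aQ_u}\le e^{32a^2p}$ for $a\le1/16$. Take $a=h^{12}/16$. By Jensen's inequality,
\[
\tfrac12\E N(\Gamma)^2\le\frac{4K}s+\frac{2K+k\log9}{a}+32ap\le Cnh^{12}.\qedhere
\]
\end{proof}

\subsection{Transfer at a single scale}

Let $X,X'$ be matched, and let $N_i,N_i'$ be the seminorms of their $i$th generators. For $V\in\R^{p\times k}$ with $\|V\|\le1$, define the seminorm
\[
N_V(W)=\frac1n\sum_{i=1}^n\big(N_i(W)+N_i'(W)+\|W^\top\Sigma_iV\|\big).
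\]

\begin{lemma}[Comparison]\label{lem:comp}
Let $h\le1/2$, and let $V$ be deterministic with $\|V\|\le1$. Let $\cL$ be a finite set of pairs $l=(W,A)\in\R^{p\times k}\times\R^{n\times k}$ with
\[
\|W\|\le2,\qquad N_V(W)\le h^3,\qquad\log|\cL|\le Cnk\log(1/h).
\]
Put $c(X,l)=\|X(V+W)-A\|_\av$. Then, for every $r:\cL\to\R$,
\[
\Big|\E\min_l[c(X,l)+r(l)]-\E\min_l[c(X',l)+r(l)]\Big|\le\Delta(V)+Ch\sqrt k.
\]
\end{lemma}

\begin{proof}
Let $G$ be an independent Gaussian data set matched to $X$. We show that
\begin{equation}\label{eq:semi}
\Big|\E\min_l[c(X,l)+r(l)]-\E\min_l\big[\|XV+GW-A\|_\av+r(l)\big]\Big|\le Ch\sqrt k.
\end{equation}
The same bound then holds for $X'$. The lemma follows by coupling the rows of $XV$ and $X'V$ optimally, independently of one another and of $G$.

\emph{Interpolation path.} Put $\rho(u)=(\|u\|^2+h^2k)^{1/2}$ and $\beta_0=\sqrt k/h^2$. Writing $a_i$ for the rows of $A$, define
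\begin{gather*}
u_i^l(t)=V^\top x_i^s+W^\top\big(\sqrt t\,x_i^s+\sqrt{1-t}\,g_i\big)-a_i,\\
F(t)=-\frac1{\beta_0n}\,\E\log\sum_{l\in\cL}\exp\Big(-\beta_0\sum_i\rho(u_i^l(t))-\beta_0n\,r(l)\Big).
\end{gather*}
The values $F(1)$ and $F(0)$ approximate the two terms of \eqref{eq:semi} with three errors. Replacing the norm by $\rho$ costs $h\sqrt k$. Replacing the minimum by a soft minimum costs $\log|\cL|/(\beta_0n)$. Replacing $X$ by $X^s$ costs $C\sqrt{sk}$, by \eqref{eq:op}. Each is at most $Ch\sqrt k$. It remains to prove $|F'(t)|\le Ch\sqrt{k/t}$.

\emph{The derivative.} Given the data, draw $l^1,l^2$ independently from the Gibbs measure that defines $F(t)$. From now on $\E$ includes these replicas, and a superscript $b\in\{1,2\}$ refers to $l^b$. Put $e_i^b=\nabla\rho(u_i^b)$, $U^b=V+\sqrt t\,W^b$, and
\[
D_i^1=\nabla^2\rho(u_i^1)-\beta_0e_i^1(e_i^1)^\top,\qquad D_i^2=\beta_0e_i^1(e_i^2)^\top.
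\]
Let $\varphi_i$ be the Gibbs average of $W^1e_i^1$. Then
\[
F'(t)=\frac1{2n}\sum_i\E\Big\langle\varphi_i,\ \frac{x_i^s}{\sqrt t}-\frac{g_i}{\sqrt{1-t}}\Big\rangle.
\]
The Jacobian of $\varphi_i$ in $x_i^s$ is the Gibbs average of $\sum_bW^1D_i^b(U^b)^\top$. Its Jacobian in $g_i$ is the Gibbs average of $\sqrt{1-t}\sum_bW^1D_i^b(W^b)^\top$. Lemma~\ref{lem:stein}(a) and Gaussian integration by parts give
\begin{equation}\label{eq:deriv}
F'(t)=\frac1{2n\sqrt t}\sum_i\sum_{b=1}^2\E\Big\langle D_i^b,\ (W^1)^\top\big(\tau_i(z_i)-\Sigma_i\big)U^b+(W^1)^\top\Sigma_iV\Big\rangle.
\end{equation}
The matrix on the right of the inner product has operator norm at most $C$.

\emph{Information carried by the replicas.} Consider the unit vector $\omega=(u,h\sqrt k)/\rho(u)\in\R^{k+1}$. Its first $k$ coordinates form $e=\nabla\rho(u)$, and
\[
\nabla^2\rho(u)=\frac{\omega_{k+1}}{h\sqrt k}\,(I-ee^\top).
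\]
Hence $\|D_i^b\|_*\le2\beta_0$, and $D_i^b$ is a $C\beta_0$-Lipschitz function of $(\omega_i^1,\omega_i^2)$ for the nuclear norm. Round these two unit vectors to an $h^3$-net of the sphere with at most $(3/h^3)^{k+1}$ points. This changes each inner product in \eqref{eq:deriv} by at most $C\beta_0h^3$.

Let $\zeta_i$ consist of $l^1,l^2$ and the two rounded vectors, and let $q_i=\Law(z_i\mid\zeta_i)$. Since the $z_i$ are independent, $\sum_iI(z_i;l^1,l^2)\le I(Z;l^1,l^2)\le2\log|\cL|$. Therefore
\[
\frac1n\sum_i\E\,\KL(q_i)=\frac1n\sum_iI(z_i;\zeta_i)\le\frac{2\log|\cL|}n+2(k+1)\log\frac3{h^3}\le Ck\log\frac1h\le CKh^3.
\]
After rounding, every factor in \eqref{eq:deriv} other than $\tau_i(z_i)$ is a function of $\zeta_i$. We may thus replace $\tau_i(z_i)$ by $\E_{q_i}\tau_i$. By \eqref{eq:tilt} and the duality of nuclear and operator norms,
\[
|F'(t)|\le\frac{C\beta_0}{\sqrt t}\Big(h^3+\E N_V(W^1)+\frac1{nK}\sum_i\E\,\KL(q_i)\Big)\le\frac{C\beta_0h^3}{\sqrt t}=Ch\sqrt{k/t}.\qedhere
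\]
\end{proof}

\begin{proposition}\label{prop:single}
Let $X,X'$ be matched, and let $\Theta$ be an estimator for $X$ with $k\le n$ columns and $\|\Theta\|\le1$. There is a conditional expectation $V$ of $\Theta$, on an enlarged probability space, and a transfer to $X'$ with
\[
\E\|(X-X')\Theta\|_\av\le\E\Delta(V)+C\sqrt k\,(k/n)^{1/28}.
\]
\end{proposition}

\begin{proof}
Every transfer costs at most $C\sqrt k$, so we may assume $h\le1/2$. Note that $e^{-n}\le h$.

\emph{Localization.} Let $R=\lceil h^{-2}\rceil$ and $\varsigma=1/(h^2\sqrt n)$. For $1\le j\le R$, let $Y_j=\Theta+\varsigma\Gamma_j$, where the $\Gamma_j$ are standard Gaussian matrices independent of each other and of $(Z,\Theta)$. Put $V_j=\E[\Theta\mid Y_1,\dots,Y_j]$ for $0\le j\le R$. Martingale increments are orthogonal and $\|\Theta\|_F^2\le k$. So some deterministic $j<R$ satisfies
\begin{equation}\label{eq:incr}
\E\|V_{j+1}-V_j\|_F^2\le h^2k.
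\end{equation}
Set $V=V_j$, $W=\Theta-V_{j+1}$ and $\cY=(Y_1,\dots,Y_{j+1})$. Then $\|V\|\le1$, $\|W\|\le2$, and
\[
W=\varsigma\big(\E[\Gamma_{j+1}\mid\cY]-\Gamma_{j+1}\big).
\]
The seminorm $N_V$ is $\cY$-measurable and independent of $\Gamma_{j+1}$. Also $\E\|\Gamma_{j+1}^\top\Sigma_iV\|\le2\sqrt k$, because $\Sigma_iV$ has rank at most $k$ and norm at most $1$. Conditional Jensen and Lemma~\ref{lem:width} give
\begin{equation}\label{eq:res}
\E N_V(W)\le2\varsigma\,\E N_V(\Gamma_{j+1})\le C\varsigma\big(h^6\sqrt n+\sqrt k\big)\le Ch^4.
\end{equation}

\emph{Making the data independent of $\cY$.} We have $I(Z;\cY)\le I(\Theta;\cY)\le Rk/(2\varsigma^2)\le h^2nk$. Given $\cY$, couple $Z$ optimally with a standard Gaussian array $\tilde Z$. The resulting data set $\tilde X$ has the law of $X$ and is independent of $\cY$. By \ref{T2},
\begin{equation}\label{eq:move}
\E\|(X-\tilde X)\Theta\|_\av\le n^{-1/2}\,\E\|Z-\tilde Z\|_F\le h\sqrt{2k}.
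\end{equation}
Let $\cE=\{N_V(W)\le h^3,\ \|\tilde X\|\le C_0\sqrt n\}$. By \eqref{eq:res} and \eqref{eq:op}, $\Pb(\cE^c)\le Ch$.

\emph{Duality.} In this paragraph we condition on $\cY$, so that $V$ is fixed. Take an $h\sqrt k$-net of $\{W':\|W'\|\le2,\ N_V(W')\le h^3\}$ and an $h\sqrt{nk}$-net of $\{A:\|A\|_F\le3C_0\sqrt{nk}\}$. Both nets are for the Frobenius norm, lie inside their sets and contain $0$. By the volume bound they can be chosen so that their product $\cL$ satisfies the hypotheses of Lemma~\ref{lem:comp}.

On $\cE$, let $l=(\bar W,\bar A)\in\cL$ be the rounding of $(W,\tilde X(V+W))$. On $\cE^c$, let $l=(0,0)$. For every $r$, Lemma~\ref{lem:comp} gives
\[
\E\min_{l'}[c(X',l')+r(l')]\le\E[c(\tilde X,l)+r(l)]+\Delta(V)+Ch\sqrt k.
\]
By \ref{KD}, $X'$ can be coupled with $l$ so that $\E c(X',l)\le\E c(\tilde X,l)+\Delta(V)+Ch\sqrt k$. Glue this coupling to the other variables along $l$. Then
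\[
\|(\tilde X-X')(V+W)\|_\av\le c(\tilde X,l)+c(X',l)+n^{-1/2}\big(\|\tilde X\|+\|X'\|\big)\|W-\bar W\|_F.
\]
On $\cE$, both $c(\tilde X,l)$ and $\|W-\bar W\|_F$ are at most $Ch\sqrt k$. On $\cE^c$, they are at most $\sqrt{k/n}\,\|\tilde X\|$ and $2\sqrt k$. By \eqref{eq:op}, the left-hand side has conditional expectation at most
\[
\Delta(V)+C\sqrt k\,\big(h+\Pb(\cE^c\mid\cY)\big).
\]
Finally, $\Theta-(V+W)=V_{j+1}-V_j$ is fixed given $\cY$, while the rows of $\tilde X$ and $X'$ are centered with covariance at most $I$. This term contributes at most $2\|V_{j+1}-V_j\|_F$.

Average over $\cY$, and use \eqref{eq:incr} and \eqref{eq:move}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}: the cost bound}

For one generator, let $S(V)=\sum_a(\nabla^2[v_a^\top P_s\Psi])^2$. Then $y^\top S(V)y=\|V^\top\partial_yJ_s\|_F^2$, and the Frobenius norm is monotone on positive semidefinite matrices. It follows that $\Lambda_s$ is convex and $2$-homogeneous, and that
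\begin{equation}\label{eq:ideal}
\Lambda_s(VO)\le\|O\|^2\Lambda_s(V)\qquad\text{for every matrix }O.
\end{equation}

\begin{lemma}\label{lem:clt}
Let $G^s$ be the Gaussian data set matched to $X^s$. For this pair, every $V\in\R^{p\times k}$ with $\|V\|_F\le1$ satisfies $\Delta(V)\le C(\sqrt k\,\Lambda_s(V))^{1/4}$.
\end{lemma}

\begin{proof}
By concavity it suffices to treat one row. Put $Q=V^\top V+I/k$ and $\tilde V=VQ^{-1/4}$. Then
\[
\tr Q\le2,\qquad\|\tilde V^\top\tilde V\|_F\le\sqrt2,\qquad S(\tilde V)\preceq\sqrt k\,S(V).
\]
Let $f_a=\tilde v_a^\top P_s\Psi$ and $H_a=\nabla^2f_a$. With $z_t$ as in Lemma~\ref{lem:stein}, the $(a,b)$ entry of $\tilde V^\top\tau\tilde V$ has gradient
\[
\int_0^\infty e^{-t}\,\E_{z'}\big[e^{-t}H_a(z_t)\nabla f_b(z)+H_b(z)\nabla f_a(z_t)\big]dt.
\]
For any two points $y,y'$,
\[
\sum_{a,b}\|H_a(y)\nabla f_b(y')\|^2=\big\langle S(\tilde V)(y),\,J_s(y')^\top\tilde V\tilde V^\top J_s(y')\big\rangle\le\sqrt{2k}\,\|S(V)(y)\|_F.
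\]
The Poincar\'e inequality gives $\E\|\tilde V^\top(\tau-\Sigma^s)\tilde V\|_F^2\le4\sqrt{2k}\,\E\|S(V)\|_F$. H\"older's inequality for Schatten norms gives $\|Q^{1/4}BQ^{1/4}\|_*\le(\tr Q)^{1/2}\|B\|_F$. Hence
\[
\delta:=\E\|V^\top(\tau-\Sigma^s)V\|_*\le C\big(\sqrt k\,\E\|S(V)\|_F\big)^{1/2}.
\]
Let $f$ be bounded and $1$-Lipschitz, take $\tilde f$ from \ref{LL}, and let $g^s\sim\cN(0,\Sigma^s)$ be independent of $z$. By Lemma~\ref{lem:stein}(a),
\[
\Big|\frac d{dt}\E\tilde f\big(V^\top(\sqrt t\,x^s+\sqrt{1-t}\,g^s)\big)\Big|=\frac12\big|\E\langle\nabla^2\tilde f,V^\top(\tau-\Sigma^s)V\rangle\big|\le\frac{C\delta}a.
\]
So the $W_1$ distance is at most $\inf_{a>0}(2a+C\delta/a)\le C\sqrt\delta$.
\end{proof}

\paragraph{Reductions.}
Fix $s\in(0,1]$ and put $\Lambda=\E\Lambda_s(\Theta)$. We construct a transfer of cost at most
\begin{equation}\label{eq:goal}
C\Big(\sqrt s+(\sqrt k\,\Lambda)^{1/4}+\big(\log(en/k)\big)^{-1/3}\Big).
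\end{equation}
Since $\|\Theta\|_F\le1$, we have $\|A\Theta\|_\av\le\|A\|/\sqrt n$ for every $A$. By \eqref{eq:op}, passing between $X$ and $X^s$ costs $C\sqrt s$. So does passing between $G$ and $G^s$, since $G$ is $G^s$ plus independent Gaussian rows of covariance at most $2sI$. It is therefore enough to transfer between $X^s$ and $G^s$. We rename this matched pair $(X,X')$, in either order, with latent arrays $Z,Z'$.

We replace $\Theta$ by $0$ when $\|X\|>C_0\sqrt n$. This costs $Ce^{-n}$ and does not increase $\Lambda$. Every transfer costs at most $C$, so we may assume that
\[
b=\big\lfloor\tfrac1{28}\log_2(n/k)\big\rfloor\ge4,\qquad\text{and we put }\ \eta=b^{-1/2}.
\]

\paragraph{Labels.}
Choose measurably an orthogonal $k\times k$ matrix $O$ such that $T=\Theta O$ has orthogonal columns $t_1,\dots,t_k$ of non-increasing norm. Then $\|(X-X')\Theta\|_\av=\|(X-X')T\|_\av$. Let $w_m$ be the smallest positive multiple of $1/k$ that is at least $\|t_m\|$, and put $w_m=0$ for $m>k$. This sequence is non-increasing, and $\sum_mw_m^2\le4$.

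Round $t_m/w_m$ and $Xt_m/(w_m\sqrt n)$ to fixed $\eta$-nets of the balls of radii $1$ and $C_0$. After rescaling we obtain $\bar t_m,\bar a_m$ with
\[
\|t_m-\bar t_m\|\le\eta w_m,\qquad\|Xt_m-\bar a_m\|\le\eta w_m\sqrt n.
\]
The \emph{label} of column $m$ is $(w_m,\bar t_m,\bar a_m)$. It takes at most $\exp(Cn\log(1/\eta))$ values.

\paragraph{Blocks.}
By monotonicity, $\sum_{r\ge0}2^rw_{2^r}^2\le8$. Hence there is a deterministic $o\in\{0,\dots,b-1\}$ such that the integers $m_j=2^{o+(j-1)b}$, $j\ge1$, satisfy
\begin{equation}\label{eq:cuts}
\sum_{j\ge1}m_j\,\E w_{m_j}^2\le8/b.
\end{equation}
Put $m_0=0$. Let $B_1,\dots,B_J$ be the nonempty sets $\{m\le k:m_{j-1}<m\le m_j\}$, and let $k_j=|B_j|$. Write $T_j,\bar T_j,\bar A_j$ for the matrices with columns $t_m,\bar t_m,\bar a_m$, $m\in B_j$. Let $L_j$ be the list of labels in $B_1\cup\dots\cup B_j$, with $L_0$ constant.

We have $\|T_j\|^2\le1/(m_{j-1}+1)\le2^b/k_j$, and $\|T_j\|\le w_{m_{j-1}}$ for $j\ge2$. Since $k_j\le\min(m_j,k)$ and the $m_j$ grow geometrically, the numbers
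\[
\delta_j=C\big(\sqrt{k_j}\,\Lambda\big)^{1/4}+C\,2^{b/2}(k_j/n)^{1/28}
\]
satisfy
\begin{equation}\label{eq:delta}
\sum_j\delta_j\le C(\sqrt k\,\Lambda)^{1/4}+C(k/n)^{1/56}.
\end{equation}

\paragraph{Induction on blocks.}
We construct couplings of $Z'$ with $L_1,\dots,L_J$ in turn, each extending the previous one. At stage $j$ we arrange that
\[
\bar A_j-X'\bar T_j=E_j+F_j,
\]
where $E_j,F_j$ are functions of $(Z',L_j)$ with $\E\|F_j\|_\av\le\delta_j$ and
\begin{equation}\label{eq:Ej}
\frac{\E\|E_j\|_F^2}n\le C\eta^2\,\E\Big[\Big(1+\frac{\|X'\|^2}n\Big)\sum_{m\in B_j}w_m^2\Big]+C\Big(m_{j-1}\log\tfrac1\eta\;\E w_{m_{j-1}}^2+\frac1{n\,m_{j-1}}\Big).
\end{equation}
The last bracket is absent for $j=1$. These properties depend only on the law of $(Z',L_j)$, so they persist at later stages.

Suppose that $Z'$ is coupled with $L_{j-1}$. Fix a value $l$ of $L_{j-1}$, of probability $\mathsf p(l)>0$. Glue together the following four objects.
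\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item A pair $(Z,\Theta)$ with its original law conditioned on $L_{j-1}=l$.
\item A standard Gaussian array $\tilde Z$, coupled $W_2$-optimally with $Z$. Let $\tilde X$ be its data set.
\item A transfer of $T_j$ from $\tilde X$ to a copy $\tilde X'$ of $X'$, with latent array $\tilde Z'$, given by Proposition~\ref{prop:single} after rescaling.
\item An array $Z'$ with its conditional law given $L_{j-1}=l$, coupled $W_2$-optimally with $\tilde Z'$.
\end{enumerate}
Mix over $l$, and read $L_j$ from $(Z,\Theta)$. This gives a coupling of $Z'$ with $L_j$ that extends the previous one. Define
\begin{align*}
F_j&=(\tilde X-\tilde X')T_j,\\
E_j&=(\bar A_j-XT_j)+X'(T_j-\bar T_j)+(X-\tilde X)T_j+(\tilde X'-X')T_j.
\end{align*}
Their sum is $\bar A_j-X'\bar T_j$.

The matrix $V$ supplied by Proposition~\ref{prop:single} is a conditional expectation of $T_j$. By convexity and \eqref{eq:ideal}, $\|V\|_F\le1$ and, after mixing over $l$, $\E\Lambda_s(V)\le\Lambda$. Lemma~\ref{lem:clt} and Jensen's inequality give $\E\|F_j\|_\av\le\delta_j$.

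The first two terms of $E_j$ account for the first term of \eqref{eq:Ej}. The other two vanish when $j=1$. For $j\ge2$, the conditional laws of $Z$ and $Z'$ given $l$ have densities at most $1/\mathsf p(l)$ relative to the standard Gaussian. By \ref{T2}, both $\|Z-\tilde Z\|_F^2$ and $\|Z'-\tilde Z'\|_F^2$ have conditional mean at most $2\log(1/\mathsf p(l))$. Since $w_{m_{j-1}}$ is determined by $l$, these two terms contribute at most
\[
\frac Cn\,\E\Big[w_{m_{j-1}}^2\log\frac1{\mathsf p(L_{j-1})}\Big].
\]
The variable $L_{j-1}$ takes at most $e^H$ values, where $H=Cn\,m_{j-1}\log(1/\eta)$. So $\Pb\big(\log(1/\mathsf p(L_{j-1}))>H+t\big)\le e^{-t}$ for $t\ge0$. Together with $w_{m_{j-1}}^2\le4/m_{j-1}$, this bounds the expectation by $H\,\E w_{m_{j-1}}^2+4/m_{j-1}$, and \eqref{eq:Ej} follows.

Finally, replace $E_j$ and $F_j$ by their conditional expectations given $(Z',L_j)$. Their sum is unchanged, and the bounds persist by Jensen's inequality. This completes the induction.

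\paragraph{Conclusion.}
Glue $(Z,\Theta)$ to $Z'$ along $L_J$. With $\bar T,\bar A$ the full rounded matrices,
\[
(X-X')T=(XT-\bar A)+X'(\bar T-T)+(E_1,\dots,E_J)+(F_1,\dots,F_J).
\]
The first two terms cost at most $C\eta$. By \eqref{eq:cuts} and \eqref{eq:Ej}, the third costs at most
\[
\Big(\frac1n\sum_j\E\|E_j\|_F^2\Big)^{1/2}\le C\Big(\eta^2+\frac{\log(1/\eta)}b+\frac1n\Big)^{1/2}\le Cb^{-1/3}.
\]
The fourth costs at most $\sum_j\delta_j$, which is bounded in \eqref{eq:delta}. This proves \eqref{eq:goal}. It remains to choose $s$ nearly optimally.\qed

\subsection{Proof of Theorem~\ref{thm:transfer}: the information bound}\label{sec:info}

We return to the original $X$ and $G$; the argument is symmetric in them. Assume $I(\xi;X)<\infty$, as otherwise there is nothing to prove. Let $\nu=\Law(\xi)$, and let $e^{f(\cdot,X)}$ be the density of $\Law(\xi\mid X)$ with respect to $\nu$.

Take $\Pi=(\xi_j,\varrho_j)_j$ as in \ref{PR}, independent of $X$. Realize $\xi$ as $\xi_J$, where $J$ maximizes $f(\xi_j,X)-\log\varrho_j$, and then draw $\Theta$ from its conditional law given $(X,\xi)$. The pair $(X,\Theta)$ has the prescribed law. The maximum has mean $\gamma$, so
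\[
\E\log\varrho_J=\E f(\xi,X)-\gamma=I(\xi;X)-\gamma.
\]
Apply \eqref{eq:goal} conditionally on $\Pi$. The bound is concave in $\Lambda$, so the resulting transfer still satisfies \eqref{eq:goal}. Moreover, $G$ is now independent of $\Pi$. For bounded $\varphi$, \ref{PR} and Jensen's inequality give
\[
\E\varphi(\xi,G)-\E\log\varrho_J\le\E\max_j\big[\varphi(\xi_j,G)-\log\varrho_j\big]\le\log\E\int e^{\varphi(\cdot,G)}d\nu+\gamma.
\]
Taking the supremum over $\varphi$ in \ref{DV} yields $I(\xi;G)\le I(\xi;X)$.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Apply Proposition~\ref{prop:single} to $\sqrt k\,\Theta$. Conditional expectations of $\Theta$ lie in $\cS$, so we obtain a transfer of cost at most $\Delta(\cS)+C(k/n)^{1/28}$, in either direction. The argument of Section~\ref{sec:info} applies unchanged with this bound in place of \eqref{eq:goal}.

If $\Theta$ minimizes $\hR(\,\cdot\,;X)$, then under such a transfer
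\[
\E\min_\cS\hR(\,\cdot\,;G)\le\E\hR(\Theta;G)\le\E\min_\cS\hR(\,\cdot\,;X)+\E\|(X-G)\Theta\|_\av.
\]
Exchanging $X$ and $G$ completes the upper bound.

For the lower bound, fix $V\in\cS$. Let $\ell_i$ be a $1$-Lipschitz function for which $\E\ell_i(V^\top x_i)-\E\ell_i(V^\top g_i)$ equals the $W_1$ distance, and take $r(\Theta)=t\|\Theta-V\|_F$. As $t\to\infty$, the difference of the expected minima tends to $\Delta(V)$ by monotone convergence.\qed

\subsection{Proof of Theorem~\ref{thm:joint}}

Let $\pi=\bigotimes_{m>M_1}\pi_m$. Consider a data set $D$ and any jointly defined family $\Theta^{(m)}\in\cS_m$, with $\xi=(\Theta^{(m)})_{m>M_1}$. Put
\[
\cF(D,\Theta)=\frac1M\sum_m\E\hR_m(\Theta^{(m)};D)+\frac{I(\xi;D)+\KL(\Law(\xi)\|\pi)}{\beta nM},\qquad\cF^\star(D)=\frac1M\sum_m\E f_m(D).
\]
The numerator of the second term equals $\E\,\KL(\Law(\xi\mid D)\|\pi)$. Inserting the density of $P^D$ gives
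\begin{equation}\label{eq:defect}
\cF(D,\Theta)-\cF^\star(D)=\frac1M\sum_{m\le M_1}\E\big[\hR_m(\Theta^{(m)};D)-f_m(D)\big]+\frac{\E\,\KL(\Law(\xi\mid D)\|P^D)}{\beta nM}.
\end{equation}
This is nonnegative, and it vanishes for $\Theta=\Theta(D)$.

Transfer $\Theta(X)$ to $G$ by Theorem~\ref{thm:transfer}, with the information bound for $\xi(X)$. By the Cauchy--Schwarz inequality in $m$, the first term of $\cF$ increases by at most the cost of the transfer. The second term does not increase. Hence
\[
\cF^\star(G)\le\cF(G,\Theta(X))\le\cF^\star(X)+C\eps.
\]
The reverse transfer gives $\cF^\star(X)\le\cF^\star(G)+C\eps$. This proves (i), and by \eqref{eq:defect} it proves (ii).

Under Assumption~\ref{a:cvx}, the $m$th excess risk in (ii) is at least $\frac\lambda2\|\Theta^{(m)}(X)-\Theta^{(m)}(G)\|_F^2$. By \ref{T2}, the relative entropy in (ii) is at least $\frac{\beta n\lambda}2W_2^2(\Law(\xi(X)\mid G),P^G)$. Given $G$, draw $\xi(G)\sim P^G$ optimally coupled with $\xi(X)$. This proves (iii).\qed

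\subsection{Proofs of Proposition~\ref{prop:check} and Theorem~\ref{thm:convex}}

\begin{proof}[Proof of Proposition~\ref{prop:check}]
(i) The Hessian of $\theta^\top P_s\Psi_i$ is $H=F_i^\top\mathrm{diag}(\theta_ja_j)F_i$, with $|a_j|\le1$. Its Schatten $4$-norm is at most $\|\theta\|_4$, and $\|H^2\|_F$ is the square of that norm.

(ii) Fix a generator and a latent point. Let $H_a=\nabla^2P_s\Psi^a$ and $S=\sum_{a\le p}H_a^2$. Lemma~\ref{lem:stein}(b) gives $\|S\|\le1/(2s)$ and $\tr S\le p/(2s)$. For a standard Gaussian $g\in\R^p$, Wick's formula gives
\[
\E\tr\Big(\sum_ag_aH_a\Big)^4=2\tr S^2+\sum_{a,b}\tr(H_aH_bH_aH_b)\le3\tr S^2\le\frac{3p}{4s^2}.
\]
By \eqref{eq:lyap}, a standard Gaussian $\Gamma\in\R^{p\times k}$ therefore has $\E\Lambda_s(\Gamma)\le k\sqrt p/s$. Now apply \ref{MP} at time $\infty$ with $\Phi=\Lambda_s$. Given $z$, the vector $\nabla\Theta(z)z'$ is Gaussian with covariance at most $L^2I$, so it is dominated by $L\Gamma$ in convex order. Thus $\E\Lambda_s(\Theta-\E\Theta)\le\frac{\pi^2}4\,\E[L^2]\,\E\Lambda_s(\Gamma)$.
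\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Constants in this proof may depend on $k,\lambda,\beta$. Fix $m$. The gradient of the loss part of $\hR_m(\Theta;D)$ is $D^\top U/n$, where the rows of $U$ are the gradients of the $\ell_{m,i}$. Hence, for two data matrices $D,\tilde D$, the function $\hR_m(\,\cdot\,;D)-\hR_m(\,\cdot\,;\tilde D)$ is Lipschitz on $\cS_m$ with constant
\[
a=\frac{\sqrt n+\|D\|}n\,\|D-\tilde D\|_F.
\]
By strong convexity, the two minimizers are within distance $a/\lambda$. For the two Gibbs measures $P,\tilde P$, \ref{T2} gives
\[
\beta n\lambda\,W_2^2(P,\tilde P)\le\KL(P\|\tilde P)+\KL(\tilde P\|P)\le\beta n\,a\,W_2(P,\tilde P),
\]
so their means are also within distance $a/\lambda$.

In both cases, for $D\in\{X,G\}$, the conditional mean $\E[\Theta^{(m)}(D)\mid D]$ is a bounded, locally Lipschitz function of the latent array. Since $\|\mu_i\|\le1$, \eqref{eq:op} shows that its Jacobian has $\E[L^2]\le C/n$. For a sample, \ref{T2} shows in addition that, given $D$, $\Theta^{(m)}(D)$ is a $Cn^{-1/2}$-Lipschitz image of a standard Gaussian. Apply Proposition~\ref{prop:check}(ii) to each of these two fluctuations. Since $\Lambda_s$ is convex and $2$-homogeneous,
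\[
\E\Lambda_s\big(\Theta^{(m)}(D)\big)\le3\Lambda_s\big(\E\,\Theta^{(m)}(D)\big)+\frac C{s\sqrt n}.
\]
The triangle inequality in \eqref{eq:lyap} gives $\Lambda_s(\Theta(D))\le\frac1M\sum_m\Lambda_s(\Theta^{(m)}(D))$. By \eqref{eq:means} and $M=o(n)$, we get $\sqrt{kM}\,\E\Lambda_s(\Theta(D))\to0$ for every fixed $s$. Hence $\eps\to0$, and Theorem~\ref{thm:joint}(iii) applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\psi=\cos z-e^{-1/2}$, with $z\sim\cN(0,1)$. It has mean $0$, variance $v<1$, and third moment
\[
\tfrac14\big(3e^{-1/2}+e^{-9/2}\big)-\tfrac32e^{-1/2}\big(1+e^{-2}\big)+2e^{-3/2}\approx-0.129.
\]

(i) Write $n=bM$, and take $M$ classes of $b$ samples each. Let $H$ be an $M\times M$ Hadamard matrix. Over the unit ball, minimize
\[
\hR_m(\theta;X)=-\frac1n\sum_iH_{m,c_i}\,\theta^\top x_i+\frac12\|\theta\|^2.
\]
The minimizer $\Theta^{(m)}$ is the projection onto the ball of $\tilde\theta_m=\frac1n\sum_iH_{m,c_i}x_i$. For either data set, $\|\tilde\theta_m\|^2$ has mean $v$ and variance at most $C/n$. Since $(\|\tilde\theta_m\|-1)_+\le\big|\|\tilde\theta_m\|^2-v\big|$, we get
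\[
\E\|\Theta^{(m)}-\tilde\theta_m\|^2\le C/n.
\]
As $\E\tilde\theta_m=0$, Proposition~\ref{prop:check}(i) gives $\Lambda_s(\E\Theta^{(m)})\le\|\E\Theta^{(m)}\|^2\le C/n$. So \eqref{eq:means} holds, and the other hypotheses are immediate.

Let $Y(X)\in\R^{M\times p}$ be the matrix of class sums. The $\tilde\theta_m$ are the rows of $HY/n$, and $H/\sqrt M$ is orthogonal. Any coupling of the two families extends to a coupling of $X$ and $G$, under which
\[
\frac1M\sum_m\E\|\tilde\theta_m(X)-\tilde\theta_m(G)\|^2=\frac1{n^2}\E\|Y(X)-Y(G)\|_F^2\ge\frac{Mpb}{n^2}\,d_b^2=d_b^2.
\]
Here $d_b$ is the $W_2$ distance between $U=b^{-1/2}(\psi_1+\dots+\psi_b)$ and $U'\sim\cN(0,v)$, where the $\psi_j$ are independent copies of $\psi$. Their fourth moments are bounded uniformly in $b$. Under an optimal coupling,
\[
b^{-1/2}|\E\psi^3|=\big|\E\big[(U-U')(U^2+UU'+U'^2)\big]\big|\le Cd_b.
\]
The root mean square distance between the two families is therefore at least $c\sqrt{M/n}-C/\sqrt n$. This proves (i) for $M\ge M_0$, after adjusting $c$.

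(ii) Let $\theta_a$ be the $a$th column of a $k\times k$ Hadamard matrix, divided by $\sqrt k$ and padded with zeros. Then $\Lambda_s(\theta_a)\le\|\theta_a\|_4^2=k^{-1/2}$. For $V=k^{-1/2}(\theta_1,\dots,\theta_k)$,
\[
\|V^\top(x_i-g_i)\|=\Big(\frac1k\sum_{j\le k}(x_{ij}-g_{ij})^2\Big)^{1/2}\ge\frac1k\sum_{j\le k}|x_{ij}-g_{ij}|.
\]
Every transfer thus costs at least $W_1(\Law(\psi),\cN(0,v))>0$.\qed

\end{document}
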